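\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathbb{S}}
\newcommand{\cA}{\mathbb{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ea}{\epsilon_{approx}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
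\newcommand{\lse}{\operatorname{lse}}

\title{Entropy-Regularized Natural Policy Gradient\\ without Concentrability Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence results for natural policy gradient (NPG) methods with function approximation typically have two hypotheses: a small compatible function approximation error, and a bounded concentrability coefficient. The second one assumes that exploration is already solved. In this paper, we show that under entropy regularization the first hypothesis is enough, provided that it holds uniformly over the policy class. For log-linear policies in a discounted Markov decision process, we give an NPG method that finds an $\epsilon$-optimal policy in polynomial time from an arbitrary initial distribution, without a simulator. Nothing is assumed about policies outside the class, about other rewards, or about Bellman backups. The error floor is nearly linear in the approximation error, and its dependence on the dimension is optimal up to logarithms. The proof rests on a rigidity theorem: if the regularized objective is compatible with the policy class, then so is an exploration bonus built from the entropies of random policies. Finally, we show that polynomially many samples suffice for every smooth and identifiable nonlinear policy class.
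\end{abstract}

\noindent\textbf{Key words.} reinforcement learning, natural policy gradient, entropy regularization, exploration

\section{Introduction}
In reinforcement learning (RL), an agent has to find a good policy in an unknown Markov decision process (MDP) from the trajectories that it generates. When the state space is large, it is common to fix a parametric class of policies and to improve the parameter by gradient steps. Natural policy gradient (NPG) \cite{kakade} is the best understood method of this kind.

With function approximation, the guarantees for NPG involve two quantities \cite{aklm}. The \emph{compatible function approximation error} measures how well the advantage functions of the policies in the class are represented by their score functions. The \emph{concentrability coefficient} compares the states visited by an optimal policy with those seen by the learner. The latter is exponentially large even in small problems that require exploration.

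Entropy regularization is meant to encourage exploration, so one may hope that it removes the concentrability coefficient. Cayci, He and Srikant \cite{chs} took a first step for log-linear policies. They showed that regularization keeps all action probabilities above some $p_{min}>0$, and obtained an error floor of order
\begin{equation}\label{eq:old}
\sqrt{\frac{\text{mean-square approximation error}}{(1-\gamma)^3\,p_{min}}\,\Big\|\frac{d_\mu^{\pi^*}}{\mu}\Big\|_\infty}.
\end{equation}
Here the initial distribution $\mu$ must still cover the states visited by the optimal policy, and the bound on $1/p_{min}$ is exponential in the inverse temperature.

In this paper, we ask whether compatibility of the regularized objective with the policy class is, by itself, sufficient for efficient learning. We prove that it is. To our knowledge, no polynomial sample bound was known under this hypothesis alone, even with zero approximation error and unlimited computation.

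\subsection{Main Contributions}
Let $d$ be the number of parameters, $H=1/(1-\gamma)$ the effective horizon, $\lambda$ the temperature, and $\ea(\lambda)$ the largest compatible function approximation error in the policy class.
\begin{itemize}
\item \textit{Rigidity under entropy regularization:} If $\ea(\lambda)$ is small for one $\lambda>0$, then all log-linear policies have nearly the same space of compatible rewards (Theorem \ref{thm:rigid}). This space nearly contains the entropy of every log-linear policy. Hence a bounded exploration bonus is compatible, although the hypothesis concerns only the true reward.
\item \textit{Polynomial-time learning without concentrability:} NPG with this bonus finds an $\epsilon$-optimal policy in polynomial time from any $\mu$, provided that $\epsilon\ge\tilde O(\sqrt d\,H^5\ea(\lambda)/\lambda^2)$ (Theorem \ref{thm:main}). Both $\|d_\mu^{\pi^*}/\mu\|_\infty$ and $p_{min}$ disappear. The result holds at every temperature in $[0,\lambda]$, including the unregularized objective, and the comparator is the best of all policies.
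\item \textit{Nonlinear policy classes:} For any smooth and identifiable parameterization with small $\ea(\lambda)$, a near-optimal policy can be learned from $\tilde O(d^3/\epsilon^2)$ episodes, up to polynomial factors in the horizon and the regularity constant (Theorem \ref{thm:nonlinear}). No lower bound on the Fisher information is needed. This result is statistical only.
\end{itemize}
Our approximation error is a supremum over the class and over reachable states. The error in \eqref{eq:old} is an on-policy average along the iterates. Remark \ref{rem:error} compares the two.

\subsection{Related Work}
\textit{NPG with function approximation:} Sublinear and linear rates for log-linear policies are proved in \cite{aklm,chs,alfano,yuan}. They depend on concentrability coefficients or relative condition numbers. For general parameterizations, it is usual to assume in addition that the Fisher information is uniformly positive definite \cite{lzby}.

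\textit{Policy optimization with exploration:} The methods in \cite{pcpg,zca,onpg} combine NPG with bonuses or optimism. They use linear transitions, or assume that the value functions or Bellman backups of the \emph{modified} problem can be approximated. We take the policy cover from \cite{pcpg}, and the idea of stopping at the first unfamiliar state from \cite{ks}. What is new is that approximability of the modified problem is proved rather than assumed.

\textit{RL with linear value functions:} If the Q-function of \emph{every} policy is linear, online learning is known to be sample-efficient \cite{wgs} and oracle-efficient \cite{mhammedi}. Polynomial time has been achieved with resets \cite{yin}, with deterministic transitions \cite{kzw}, and offline under coverage \cite{zheng}. The arguments of \cite{wgs,mhammedi} use policies that lie outside the log-linear class. Under linear Bellman completeness, polynomial-time algorithms are given in \cite{gm} for a constant number of actions and in \cite{fan} for general finite action sets. Building bonuses from Gaussian random parameters is an idea of \cite{gm}. Our hypothesis implies neither of these two conditions (Remark \ref{rem:compare}).

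\textit{Geometry of NPG:} The inverse soft Bellman operator is used in \cite{garg}, and the tabular NPG flow is identified with a regularization path in \cite{mc}. Lemma \ref{lem:flow} is a continuous-time form of the tabular convergence result of \cite{cen}. In the language of \cite{nagaoka}, the exact case of Theorem \ref{thm:rigid} says that the policy class is an exponential family of Markov chains.

\subsection{Notation}
For $f:\cS\times\cA\to\bR$, let $\|f\|=\max_{s,a}|f(s,a)|$ and $\|f\|_{sp}=\max_{s,a,a'}|f(s,a)-f(s,a')|$. The distance $\dist$ to a subspace is taken in $\|\cdot\|$. A function of the state is regarded as a function on $\cS\times\cA$ that ignores the action. We write
\[
(\pi f)(s)=\sum_a\pi(a|s)f(s,a),\qquad (\lse f)(s)=\log\sum_ae^{f(s,a)},\qquad \Cov_\pi(f,g)=\pi(fg)-(\pi f)(\pi g).
\]
The softmax policy with logits $f$ is $\pi_f=\exp(f-\lse f)$. For $\Sigma\succ0$, $\|x\|_\Sigma^2=x^\top\Sigma x$. The notation $\tilde O$ hides logarithmic factors, none of which involves $|\cS|$.

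\section{System Model and Algorithms}
In this section, we describe the learning problem, define the approximation error, and present the algorithm.

\subsection{Markov Decision Processes}
We consider an MDP with a finite but arbitrarily large state space $\cS$, a finite action space $\cA$, transition kernel $P$, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and an arbitrary initial distribution $\mu$. States that cannot be reached from $\mu$ are discarded. We set
\[
H=\frac1{1-\gamma},\qquad \ell=1+\log|\cA|,\qquad (PV)(s,a)=\sum_{s'}P(s'|s,a)V(s').
\]
The learner knows neither $P$ nor $r$. In an \emph{episode}, it starts from $s_0\sim\mu$, acts, observes states and rewards, and stops when it wishes. It cannot reset the system to a state of its choice.

For a policy $\pi$ and any reward function $\rho$, define
\[
\cB_\pi=I-\gamma P\pi,\qquad Q^\pi[\rho]=\cB_\pi^{-1}\rho,\qquad J^\pi[\rho]=\bE^\pi\Big[\sum_{n\ge0}\gamma^n\rho(s_n,a_n)\Big].
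\]
In the supremum norm, $\|\cB_\pi\|\le2$ and $\|\cB_\pi^{-1}\|\le H$. A \emph{geometric time} takes the value $n\ge0$ with probability $(1-\gamma)\gamma^n$. The state visited by $\pi$ at a geometric time has distribution $d_\mu^\pi$.

\textbf{Policy parameterization:} Except in Section \ref{sec:nonlinear}, we use the log-linear policies $\pi_\theta(a|s)\propto\exp(\phi_{s,a}^\top\theta)$, $\theta\in\bR^d$, where the features are known and $\|\phi_{s,a}\|_2\le1$. These are the policies $\pi_f$ with $f$ in the linear space
\[
\cL=\{(s,a)\mapsto\phi_{s,a}^\top w+c(s)\ :\ w\in\bR^d,\ c:\cS\to\bR\}.
\]
The learner is given a number $R\ge1$ with the following property: for each $w$ there is a $w'$ such that $\|\phi^\top(w-w')\|_{sp}=0$ and $\|w'\|_2\le R\|\phi^\top w\|_{sp}$. Such a number always exists, and only $\log R$ enters our bounds. For features with $b$ binary digits, Cramer's rule gives $\log R=O(d(b+\log 2d))$.

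\textbf{Entropy regularization:} Let $h^\pi(s)$ be the entropy of $\pi(\cdot|s)$. For $\lambda\ge0$, the soft value, Q- and advantage functions are
\[
\cV_\lambda^\pi=\pi Q^\pi[r+\lambda h^\pi],\qquad \cQ_\lambda^\pi=r+\gamma P\cV_\lambda^\pi,\qquad A_\lambda^\pi=\cQ_\lambda^\pi-\lambda\log\pi-\cV_\lambda^\pi .
\]
It follows that
\begin{equation}\label{eq:softq}
\cB_\pi\cQ_\lambda^\pi=r+\lambda\gamma Ph^\pi,\qquad Q^\pi[r+\lambda h^\pi]=\cQ^\pi_\lambda+\lambda h^\pi .
\end{equation}

\textbf{Objective:} We want to approach $\cV_\lambda^*(\mu)=\max_\pi\bE_{s\sim\mu}\cV_\lambda^\pi(s)$, where the maximum is over all policies. For $\lambda>0$, it is attained by $\pi^*_\lambda=\pi_{f^*}$, where $f^*=\cQ_\lambda^{\pi_\lambda^*}/\lambda$ solves the soft Bellman equation $\lambda f^*=r+\lambda\gamma P\lse f^*$, and $A_\lambda^{\pi^*_\lambda}=0$ \cite{geist}.

\subsection{Compatible Function Approximation}
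\begin{definition}[Approximation error]\label{def:error}
For $\lambda\ge0$, let
\[
\ea(\lambda)=\sup_{\theta\in\bR^d}\ \min_{w\in\bR^d}\big\|w^\top\nabla_\theta\log\pi_\theta-A_\lambda^{\pi_\theta}\big\|.
\]
\end{definition}
For log-linear policies, $\log\pi_\theta\in\cL$, and the functions $w^\top\nabla\log\pi_\theta$ are exactly the $g\in\cL$ with $\pi_\theta g=0$. Therefore
\begin{equation}\label{eq:hyp}
\dist(\cQ_\lambda^{\pi_f},\cL)\le\ea(\lambda)\qquad\text{for all }f\in\cL,
\end{equation}
and $\ea(\lambda)=0$ if and only if $\cQ_\lambda^{\pi_f}\in\cL$ for all $f\in\cL$.

\begin{remark}[Uniform and on-policy errors]\label{rem:error}
Softmax policies visit every state-action pair with positive probability. Hence $\ea(\lambda)=0$ if and only if the on-policy mean-square error $\min_w\bE_{d_\mu^{\pi_\theta}\circ\pi_\theta}(w^\top\nabla\log\pi_\theta-A_\lambda^{\pi_\theta})^2$ vanishes for all $\theta$. By analyticity, it is enough that it vanishes on an open set of parameters. When the errors are positive, a bound on $\ea(\lambda)$ is the stronger requirement.
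\end{remark}

\begin{remark}[Other linearity conditions]\label{rem:compare}
Take an MDP whose transitions and rewards are linear in $\phi$. Append to the state a record of recent actions, which the features ignore. Replace $r$ by $r+c-\gamma Pc$ for an arbitrary state function $c$, and rescale it to $[0,1]$. Log-linear policies ignore the record, and the new term adds $c(s)$ to every Q-function. Thus $\ea(\lambda)=0$ for all $\lambda$. In general, the Q-functions and Bellman backups are now nonlinear in $\phi$, and so are the advantages of policies that read the record.
\end{remark}

\subsection{The Entropy Bonus}
For $\xi\in\bR^d$, let $D_\xi(s)=\log|\cA|-h^{\pi_\xi}(s)$, which is the Kullback-Leibler divergence of $\pi_\xi(\cdot|s)$ from the uniform distribution. Given $\Sigma\succ0$, we measure the uncertainty at a state by
\begin{equation}\label{eq:omega}
\omega(s)=\max_{a,a'}\|\phi_{s,a}-\phi_{s,a'}\|_{\Sigma^{-1}},\qquad u(s)=\min\{1,\omega(s)^2\}.
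\end{equation}
For an integer $m\ge1$, the \emph{entropy bonus} is
\begin{equation}\label{eq:bonus}
b(s)=\bE_{Z\sim\mathcal N(0,\Sigma^{-1})}\Big[128\sum_{j=0}^m4^{-j}D_{10\ell2^jZ}(s)\Big].
\end{equation}
One draw of $Z$ gives an unbiased estimate of $b(s)$ with values in $[0,171\ell]$.

\begin{lemma}[The bonus tracks uncertainty]\label{lem:bonus}
Let $\kappa=6400(m+1)\ell^2$. Then $u-4^{-m}\le b\le\kappa u$.
\end{lemma}
The proof is in Appendix \ref{app:conv}.

\subsection{Entropy-Regularized NPG with the Entropy Bonus}
Fix an accuracy $\epsilon\in(0,1)$ and a failure probability $p\in(0,1)$. Let $m$ be the least positive integer with $16\kappa\ell H^24^{-m}\le\epsilon$, and set
\[
\zeta=4^{-m},\qquad B=171\ell H,\qquad \alpha=\frac{\sqrt\zeta}{8RB},\qquad \eta=\frac{\zeta}{9B^2},\qquad T=\Big\lceil\frac{18B^2\ell}{\zeta^2}\Big\rceil .
\]
Let $K$ be the least positive integer with $2d\log(1+4K/\alpha^2)\le\zeta K$, and set
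\[
\iota=\frac{\sqrt\zeta}{24BK},\qquad N=\Big\lceil\iota^{-2}\big(1+\sqrt{2\log(6K^2T/p)}\big)^2\Big\rceil .
\]
Note that $K\ge1/\zeta$ and $\iota\le\zeta$.

The method works in rounds. Round $i$ has a matrix $\Sigma_i$, which defines $\omega_i,u_i,b_i$ through \eqref{eq:omega}--\eqref{eq:bonus}. It produces a state distribution $\cD_i$ that can be sampled with one episode.

\textbf{Design sample:} To draw a design sample from round $i$, draw $s\sim\cD_i$, take a pair $(a,a')$ attaining $\omega_i(s)$ (with a fixed rule for ties), and set
\[
x=\frac{\phi_{s,a}-\phi_{s,a'}}{\max\{1,\omega_i(s)\}},\qquad\text{so that}\qquad\|x\|^2_{\Sigma_i^{-1}}=u_i(s)\le1 .
\]

\textbf{Label:} To label this sample for a policy $\pi$, a reward $\rho$ and a temperature $\tau$, continue the same episode. Draw a uniform sign $\varsigma$. Play $a$ if $\varsigma=1$ and $a'$ otherwise, and then follow $\pi$. At a geometric time, counted from $s$, record the value $v$ of $\rho+\tau h^\pi$. If $\rho$ is a bonus, use its one-draw estimate. The label is $y=2\varsigma Hv/\max\{1,\omega_i(s)\}$. With $Q=Q^\pi[\rho+\tau h^\pi]$, we have
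\begin{equation}\label{eq:label}
\bE[y\,|\,s]=\frac{Q(s,a)-Q(s,a')}{\max\{1,\omega_i(s)\}},\qquad |y|\le2B,\qquad 0\le Q\le B .
\end{equation}

\begin{algorithm}[ht]
\caption{$\mathrm{NPG}(k,\rho,\tau)$}\label{alg:npg}
\begin{algorithmic}
\STATE Initialization: $\theta_0=0$
\FOR{$t<T$}
\STATE For each round $i<k$, draw $N$ new design samples and label them for $(\pi_{\theta_t},\rho,\tau)$
\STATE $\hat w_t=\arg\min_w\big\{\alpha^2\|w\|_2^2+\frac1N\sum(y-x^\top w)^2\big\}$, where the sum is over these samples
\STATE $\theta_{t+1}=(1-\eta\tau)\theta_t+\eta\hat w_t$
\ENDFOR
\STATE Return $\pi_t=\pi_{\theta_t}$ for $0\le t<T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Entropy-regularized NPG with the entropy bonus}\label{alg:main}
\begin{algorithmic}
\STATE Input: target temperature $\tau\in[0,1]$. Initialization: $\Sigma_1=\alpha^2I$
\FOR{$k=1,\dots,K$}
\STATE Run $\mathrm{NPG}(k,b_k,0)$, and let $\cD_k=\frac1T\sum_{t<T}d_\mu^{\pi_t}$
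\STATE Draw $N$ design samples from round $k$
\STATE Set $\Sigma_{k+1}=\Sigma_k+\frac1N\sum xx^\top$ and $\hat u_k=\frac1N\sum\|x\|^2_{\Sigma_k^{-1}}$
\ENDFOR
\STATE Run $\mathrm{NPG}(k^\star,r,\tau)$, where $k^\star$ minimizes $\hat u_k$
\STATE For each resulting $\pi_t$, average $H(r+\tau h^{\pi_t})$ at a geometric time over $N$ episodes
\STATE Return the policy $\hat\pi$ with the largest average
\end{algorithmic}
\end{algorithm}

The actor step of Algorithm \ref{alg:npg} is the averaged update of \cite{chs}, with a constant step-size. The critic differs in that it is trained on states found in earlier rounds.

\section{Main Results}
We first show that the entropy bonus is compatible with every log-linear policy. We then use this fact to analyze Algorithm \ref{alg:main}.

\subsection{Rigidity of the Space of Compatible Rewards}
\begin{definition}[Compatible rewards]
For a policy $\pi$, let $\cW_\pi=\cB_\pi\cL$ be the space of rewards whose Q-function under $\pi$ lies in $\cL$. Let $\Delta_\pi(\rho)=\dist(\rho,\cW_\pi)$.
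\end{definition}
Definition \ref{def:error} places only one reward, $r+\lambda h^{\pi_\theta}$, near $\cW_{\pi_\theta}$. It says nothing directly about how $\pi_\theta$ evaluates any other reward. The next theorem shows that it nevertheless controls the entire space.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\lambda,\be\in(0,1]$ and $\ea(\lambda)\le\be$. Put $\Lambda_\theta=\log\big(6H\ell(1+\|\theta\|_2)/\be\big)$.
\begin{enumerate}
\item[(i)] For every $\theta\in\bR^d$ and every reward $\rho$,
\[
\big|\Delta_{\pi_\theta}(\rho)-\Delta_{\pi^*_\lambda}(\rho)\big|\le\frac{200H^2\Lambda_\theta^2\,\be}{\lambda}\,\|\rho\|.
\]
\item[(ii)] For all $\theta,\xi\in\bR^d$ and $\tau\in[0,\lambda]$, both $\rho=D_\xi$ and $\rho=r+\tau h^{\pi_\theta}$ satisfy
\[
\dist\big(Q^{\pi_\theta}[\rho],\cL\big)\le\frac{500\,\ell H^3(\Lambda_\theta^2+\Lambda_\xi^2)\,\be}{\lambda^2}.
\]
\end{enumerate}
In particular, if $\ea(\lambda)=0$, then $\cW_{\pi_\theta}$ does not depend on $\theta$, and it contains $r$ and every $D_\xi$.
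\end{theorem}
The proof is in Appendix \ref{app:rigid}. The logarithmic dependence on $\|\xi\|_2$ matters, because the bonus uses very large parameters in unexplored directions.

\begin{remark}[The role of entropy regularization]\label{rem:cone}
Let $\Psi(f)=f-\gamma P\lse f$, so that $\lambda\Psi(f)$ is a reward for which $\pi_f$ is optimal at temperature $\lambda$. Since $\lse f=\pi_ff+h^{\pi_f}$, equation \eqref{eq:softq} gives, for all $\lambda\ge0$,
\begin{equation}\label{eq:key}
\nabla\Psi(f)=\cB_{\pi_f},\qquad \cB_{\pi_f}\big(\cQ_\lambda^{\pi_f}-\lambda f\big)=r-\lambda\Psi(f).
\end{equation}
Thus $\Psi(\cL)$ is a manifold of rewards with tangent spaces $\cW_{\pi_f}$. For $\lambda>0$, the condition $\ea(\lambda)=0$ says that every tangent plane passes through the point $r/\lambda$. The manifold is then a cone that is smooth at its apex, and such a cone is flat. For $\lambda=0$, the condition says only that every tangent plane contains the direction $r$. This describes a cylinder, which need not be flat. For example, the condition is empty when $r=0$.
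\end{remark}

\subsection{Convergence without Concentrability}
The following is our main theorem. Running time counts arithmetic operations, evaluations of elementary functions, and standard random draws.

\begin{theorem}[Polynomial-time learning]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\lambda\in(0,1]$, $\tau\in[0,\lambda]$ and $\mathsf L=\log\big(3dH|\cA|R/(\lambda\epsilon)\big)$. Suppose that
\begin{equation}\label{eq:floor}
\epsilon\ \ge\ \frac{C\,\mathsf L^8\sqrt d\,H^5}{\lambda^2}\,\ea(\lambda).
\end{equation}
Then, for any initial distribution $\mu$, the output of Algorithm \ref{alg:main} satisfies
\[
\cV_\tau^*(\mu)-\cV_\tau^{\hat\pi}(\mu)\le\epsilon
\]
with probability at least $1-p$. The algorithm uses $\tilde O(d^4H^{18}/\epsilon^7)$ episodes, each of expected length at most $2H$. Its expected running time is polynomial in $d$, $H$, $|\cA|$, $1/\epsilon$, $\log R$ and $\log(1/p)$.
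\end{theorem}
The proof is in Appendix \ref{app:conv}.

\begin{remark}[Dependence on the parameters]
The temperature $\lambda$ appears only in the error floor \eqref{eq:floor}, and the algorithm does not need to know it. The number of episodes is polylogarithmic in $|\cA|$. For algorithms with such a sample bound, the factor $\sqrt d$ in \eqref{eq:floor} is necessary up to logarithms, already for bandits \cite{dkwy,lsw}. We do not claim that the other exponents are sharp.
\end{remark}

\subsection{Compatibility without Regularization}
In the proof of Theorem \ref{thm:rigid}, regularization makes all NPG trajectories converge to the same policy. Without regularization, this still happens if the optimal policy has no ties.

\begin{proposition}\label{prop:unreg}
Suppose that $\ea(0)=0$, and that at each state all optimal actions of the unregularized MDP have the same feature vector. Then $\ea(\lambda)=0$ for all $\lambda>0$. Consequently, Theorem \ref{thm:main} applies for every $\epsilon\in(0,1)$, with no dependence on the action gaps.
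\end{proposition}
The proof is in Appendix \ref{app:rigid}.

\section{Nonlinear Policy Classes}\label{sec:nonlinear}
The cone argument of Remark \ref{rem:cone} does not require linear logits. In this section, we let $\pi_\theta=\pi_{f_\theta}$ for a general map $\theta\mapsto f_\theta$ on $\bR^d$, and we keep Definition \ref{def:error} unchanged.

\begin{assumption}[Smoothness and identifiability]\label{ass:reg}
Each $f_\theta(s,a)$ is twice continuously differentiable in $\theta$. For a known $G\ge1$ and all $s,a,\theta,\theta'$,
\[
\max\big\{|f_0(s,a)|,\ \|\nabla f_\theta(s,a)\|_2,\ \|\nabla^2f_\theta(s,a)\|_{op}\big\}\le G,\qquad\|\theta-\theta'\|_2\le G\|f_\theta-f_{\theta'}\|_{sp}.
\]
\end{assumption}
The last inequality asks that distinct parameters differ at \emph{some} state, however hard that state is to reach. Unlike a lower bound on the Fisher information, it involves no visitation probabilities.

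\begin{theorem}[Sample complexity for nonlinear classes]\label{thm:nonlinear}
Let Assumption \ref{ass:reg} hold, and let $\lambda\in(0,1]$ and $\epsilon,p\in(0,1)$. There are a threshold $\be=\tilde\Theta\big(\lambda^2\epsilon^2/(dG^{14}H^8)\big)$ and an algorithm using $\tilde O(d^3G^6H^4/\epsilon^2)$ episodes with the following property. If $\ea(\lambda)\le\be$, then with probability at least $1-p$ the algorithm returns a $\theta$ with $\cV_\lambda^*(\mu)-\cV_\lambda^{\pi_\theta}(\mu)\le\epsilon$.
\end{theorem}
In Appendix \ref{app:nonlinear}, we show that the matrix of average soft Bellman errors has approximate rank $d$. The theorem then follows by the optimistic elimination argument of \cite{olive,bilinear}. The resulting algorithm solves nonconvex problems, and we make no claim about its running time.

\section{Conclusion and Future Work}
We showed that, under entropy regularization, a uniformly small compatible function approximation error makes concentrability assumptions unnecessary. The mechanism is not the randomness of the regularized policy. Regularization forces all policies in the class to share one space of compatible rewards, and for log-linear policies this space contains an exploration bonus.

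Three questions are not settled here. The first is whether a small on-policy mean-square error is enough. The second is whether ties can be allowed in Proposition \ref{prop:unreg}. The third is whether the $1/\epsilon^2$ rate of Theorem \ref{thm:nonlinear} can be attained in polynomial time for log-linear policies.

\appendix
\section{Proofs of the Rigidity Results}\label{app:rigid}

\subsection{The Approximate NPG Flow}
\begin{lemma}\label{lem:flow}
Let $\lambda>0$, and let $f_t$ be a continuously differentiable curve of logits with $\dot f_t=\cQ_\lambda^{\pi_{f_t}}-\lambda f_t+e_t$ and $\|e_t\|\le2\be$. Then
\[
\|f_t-f^*\|\le\frac H\lambda\Big(e^{-\lambda t}\|\lambda\Psi(f_0)-r\|+4\be\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:key}, the function $z_t=\lambda\Psi(f_t)-r$ satisfies $\dot z_t=-\lambda z_t+\lambda\cB_{\pi_{f_t}}e_t$. Hence $\|z_t\|\le e^{-\lambda t}\|z_0\|+4\be$. Since $\lse$ is 1-Lipschitz, $\|f-f'\|\le H\|\Psi(f)-\Psi(f')\|$ for all $f,f'$. The claim follows from $\lambda\Psi(f^*)=r$.
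\end{proof}

\subsection{Derivatives of the Soft Q-Function}
\begin{lemma}\label{lem:deriv}
Let $f,v\in\cL$, $\pi=\pi_f$ and $\partial_v\cQ=\frac{d}{dz}\cQ_\lambda^{\pi_{f+zv}}\big|_{z=0}$. For every $\lambda\ge0$,
\begin{equation}\label{eq:deriv}
\cB_\pi\,\partial_v\cQ=\gamma P\Cov_\pi\big(v,\ \cQ_\lambda^\pi-\lambda f\big).
\end{equation}
Under the hypotheses of Theorem \ref{thm:rigid}, we also have $\dist(\partial_v\cQ,\cL)\le44H\Lambda_0\be\,\|v\|$.
\end{lemma}
\begin{proof}
In the direction $v$, the derivative of $\pi g$ for a fixed $g$ is $\Cov_\pi(v,g)$, and the derivative of $h^\pi$ is $-\Cov_\pi(v,f)$. Differentiating the first identity in \eqref{eq:softq} gives \eqref{eq:deriv}.

For the second claim, let $\|v\|=1$. We extend $\cQ_z=\cQ_\lambda^{\pi_{f+zv}}$ to complex $z=x+iy$ with $|y|\le\varrho=1/(16H)$. Write $\pi_z$ for $\pi_{f+zv}$. The sum $\sum_ae^{f+zv}$ has positive real part on this strip, so $\pi_z$ and $\log\pi_z=f+zv-\lse(f+zv)$ are analytic there. Moreover,
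\[
\pi_z=\chi\cdot\pi_x,\qquad \chi=\frac{e^{iyv}}{\pi_x(e^{iyv})},\qquad|\chi-1|\le\frac{2|y|}{1-|y|}\le\frac3{16H}.
\]
Thus $\|\gamma P\pi_z\|\le1-1/(2H)$. The entropy $h_z=-\sum_a\chi\,\pi_x(\log\pi_x+\log\chi)$ satisfies $|h_z|\le2\ell$. By \eqref{eq:softq}, $\cQ_z$ is analytic on the strip, and $\|\cQ_z\|\le2H(1+2\ell)\le6H\ell$.

Let $\nu$ be a real vector indexed by $\cS\times\cA$ that is orthogonal to $\cL$ and has $\|\nu\|_1\le1$. Put $F(z)=\langle\nu,\cQ_z\rangle$. Then $|F|\le\be$ on the real line by \eqref{eq:hyp}, and $|F|\le6H\ell=\be e^{\Lambda_0}$ on the strip. The three-lines theorem gives $|F(z)|\le\be\exp(\Lambda_0|y|/\varrho)$. Since $\Lambda_0\ge1$, Cauchy's estimate on the disc of radius $\varrho/\Lambda_0$ applies, and it yields
\[
|F'(0)|\le e\be\Lambda_0/\varrho\le44H\Lambda_0\be .
\]
By duality, $\dist(\partial_v\cQ,\cL)$ is the supremum of $|F'(0)|$ over all such $\nu$.
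\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}
For part (i), we may assume $\|\rho\|=1$.

\textbf{Step 1: Continuity.} A nearest point to $\rho$ in $\cW_\pi$ has norm at most 2. It therefore equals $\cB_\pi v$ for some $v\in\cL$ with $\|v\|\le2H$. Using the same $v$ for another policy $\pi'$, we obtain
\begin{equation}\label{eq:cont}
|\Delta_\pi(\rho)-\Delta_{\pi'}(\rho)|\le2H\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 .
\end{equation}

\textbf{Step 2: A flow inside $\cL$.} By \eqref{eq:hyp} and continuity, each point of $\cL$ has a neighborhood on which one fixed element of $\cL$ is within $2\be$ of $\cQ_\lambda^{\pi_f}$. A partition of unity gives a smooth bounded map $q:\cL\to\cL$ with $\|q(f)-\cQ_\lambda^{\pi_f}\|\le2\be$. Let $f_t\in\cL$ solve
\[
\dot f_t=q(f_t)-\lambda f_t,\qquad f_0=\phi^\top\theta .
\]
The solution exists for all $t$. Write $\pi_t=\pi_{f_t}$ and $e_t=q(f_t)-\cQ_\lambda^{\pi_t}$.

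We have $\|\lambda\Psi(f_0)-r\|\le2\ell(1+\|\theta\|_2)$. At time $t_1=\Lambda_\theta/\lambda$, Lemma \ref{lem:flow} therefore gives $\|f_{t_1}-f^*\|\le5H\be/\lambda$. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so \eqref{eq:cont} implies
\begin{equation}\label{eq:end}
|\Delta_{\pi_{t_1}}(\rho)-\Delta_{\pi_\lambda^*}(\rho)|\le10H^2\be/\lambda .
\end{equation}

\textbf{Step 3: The flow nearly preserves $\Delta$.} Fix $t$, and let $\cB_{\pi_t}v$ be a nearest point to $\rho$ in $\cW_{\pi_t}$, with $\|v\|\le2H$. By Lemma \ref{lem:deriv} at $f_t$, there is a $v'\in\cL$ with $\|v'-\partial_v\cQ\|\le88H^2\Lambda_0\be$. As $\beta\to0$,
\[
\cB_{\pi_{t+\beta}}(v+\beta v')=\cB_{\pi_t}v+\beta\Big[\cB_{\pi_t}v'-\gamma P\Cov_{\pi_t}(\dot f_t,v)\Big]+o(\beta).
\]
The covariance is symmetric in its arguments, and $\dot f_t=\cQ_\lambda^{\pi_t}-\lambda f_t+e_t$. Hence, by \eqref{eq:deriv}, the bracket equals
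\[
\cB_{\pi_t}(v'-\partial_v\cQ)-\gamma P\Cov_{\pi_t}(v,e_t).
\]
Its norm is at most $176H^2\Lambda_0\be+4H\be\le180H^2\Lambda_0\be$. Since $v+\beta v'\in\cL$, it follows that
\[
\Delta_{\pi_{t+\beta}}(\rho)\le\Delta_{\pi_t}(\rho)+180H^2\Lambda_0\be\,|\beta|+o(|\beta|)
\]
for $\beta$ of either sign. This holds at every $t$, and $t\mapsto\Delta_{\pi_t}(\rho)$ is continuous by \eqref{eq:cont}. The function is therefore Lipschitz with constant $180H^2\Lambda_0\be$, and it changes by at most $180H^2\Lambda_\theta^2\be/\lambda$ on $[0,t_1]$. Together with \eqref{eq:end}, this proves (i).

\textbf{Step 4: Entropies.} Let $r_\xi=r+\lambda h^{\pi_\xi}$, so that $\|r_\xi\|\le\ell$. By \eqref{eq:softq} and \eqref{eq:hyp}, $\Delta_{\pi_\xi}(r_\xi)\le2\be$. Applying (i) at $\xi$ and at $\theta$ gives
\[
\Delta_{\pi_\theta}(r_\xi)\le201\,\ell H^2(\Lambda_\theta^2+\Lambda_\xi^2)\,\be/\lambda .
\]
The same bound holds for $r_0$, because $\Lambda_0\le\Lambda_\xi$, and for $r_\theta$, because $\Delta_{\pi_\theta}(r_\theta)\le2\be$. Now
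\[
D_\xi=\frac{r_0-r_\xi}{\lambda},\qquad r+\tau h^{\pi_\theta}=\Big(1-\frac\tau\lambda\Big)\big(r_0-\lambda\log|\cA|\big)+\frac\tau\lambda\,r_\theta .
\]
The map $\Delta_\pi$ is a seminorm that vanishes on constants, and $\dist(Q^\pi[\rho],\cL)\le H\Delta_\pi(\rho)$. This proves (ii). The last statement of the theorem follows by letting $\be\to0$. \qed

\subsection{Proof of Proposition \ref{prop:unreg}}
Since $\cQ_0^{\pi_f}\in\cL$ for all $f\in\cL$, the flow $\dot f_t=\cQ_0^{\pi_{f_t}}$ stays in $\cL$, and $\partial_v\cQ\in\cL$ for all $v\in\cL$. Step 3 above applies with $\lambda=0$, $e_t=0$ and $v'=\partial_v\cQ$. The bracket then vanishes, so $\Delta_{\pi_{f_t}}(\rho)$ is constant in $t$ for every $\rho$.

By \eqref{eq:key}, $\Psi(f_t)=\Psi(f_0)+tr$. Since $|\lse f-\max_af|\le\log|\cA|$, the function $f_t/t$ solves the Bellman optimality equation up to $O(1/t)$. It therefore converges to the optimal Q-function, and the probabilities of suboptimal actions tend to zero. The optimal actions at a state have equal logits. Thus $\pi_{f_t}$ converges to the policy that is uniform on the optimal actions, whatever $f_0$ is. By \eqref{eq:cont}, $\cW_{\pi_f}$ is one space $\cW$ for all $f\in\cL$.

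This space contains $r$ and the constant $\Psi(0)$. It also contains $\Psi(f)-\Psi(0)=\int_0^1\cB_{\pi_{tf}}f\,dt$. Hence $r-\lambda\Psi(f)\in\cW_{\pi_f}$, and \eqref{eq:key} gives $\cQ_\lambda^{\pi_f}\in\cL$. \qed

\section{Convergence Analysis of Algorithm \ref{alg:main}}\label{app:conv}

\subsection{Proof of Lemma \ref{lem:bonus}}
Fix $s$, and let $\xi=cZ$ with $c>0$. Adding the reverse divergence gives $D_\xi\le\xi^\top(\pi_\xi\phi-\pi_0\phi)$, where $\pi_0$ is uniform. By Gaussian integration by parts,
\[
\bE D_\xi\le c^2\,\bE\operatorname{tr}\big(\Sigma^{-1}\Cov_{a\sim\pi_\xi(\cdot|s)}(\phi_{s,a})\big)\le c^2\omega^2/2 .
\]
Summing over the scales gives $b\le\kappa\omega^2$. Since also $b\le171\ell\le\kappa$, we obtain $b\le\kappa u$.

Now suppose that $c\,\omega\ge10\ell$. With probability at least $1/2$, two of the logits $\phi_{s,a}^\top\xi$ differ by at least $6\ell$. In that case, for one of $\xi$ and $-\xi$, the largest logit exceeds the median by at least $3\ell$. The corresponding policy gives total probability at most $|\cA|e^{-3\ell}\le1/4$ to a set that contains at least half of the actions. By Pinsker's inequality, $D_\xi+D_{-\xi}\ge1/8$. By symmetry, $\bE D_\xi\ge1/32$.

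If $\omega\ge2^{-m}$, take the least $j\ge0$ with $2^j\omega\ge1$. Then $4^{-j}\ge u/4$, so the $j$th term of \eqref{eq:bonus} alone is at least $u$. If $\omega<2^{-m}$, then $u-4^{-m}\le0\le b$. \qed

\subsection{The Critic}
Assume \eqref{eq:floor}. In a call $\mathrm{NPG}(k,\rho,\tau)$, write $Q_t=Q^{\pi_t}[\rho+\tau h^{\pi_t}]$ and $V_t=\pi_tQ_t$.

\textbf{Approximation error.} Comparing the regression objective at $\hat w_t$ and at $0$ gives $\|\hat w_t\|_2\le2B\sqrt K/\alpha$. Hence $\|\theta_t\|_2\le2\eta TB\sqrt K/\alpha$. Since $\Sigma_k\succeq\alpha^2I$, the parameters $\xi$ in \eqref{eq:bonus} satisfy $\bE\|\xi\|_2\le10\ell2^m\sqrt d/\alpha$.

We apply Theorem \ref{thm:rigid}(ii) with $\be=\lambda^2\epsilon/(C\mathsf L^8\sqrt dH^5)$. The function $\log^2$ is concave on $[e,\infty)$, so both $\Lambda_{\theta_t}^2$ and $\bE\Lambda_\xi^2$ are $O((\mathsf L+\log C)^2)$. Since $\rho\mapsto\dist(Q^{\pi_t}[\rho],\cL)$ is a seminorm, we may average over $\xi$. In every call, we obtain
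\[
\dist(Q_t,\cL)=O\Big(\frac{\log^2C}{C}\cdot\frac{\epsilon}{\mathsf L^5\sqrt dH^2}\Big).
\]
On the other hand, $\zeta=\Omega(\epsilon/(H^2\mathsf L^4))$ and $K=O(d\mathsf L/\zeta)$. For a large enough absolute constant $C$, therefore,
\begin{equation}\label{eq:delta}
\dist(Q_t,\cL)\le\delta:=\tfrac18\sqrt{\zeta/K}\le\zeta/8 .
\end{equation}
Choose $w_t$ and a state function $c_t$ with $\|Q_t-\phi^\top w_t-c_t\|\le\delta$. Then $\|\phi^\top w_t\|_{sp}\le2B$, and we may take $\|w_t\|_2\le2RB$.

\textbf{The good event.} By McDiarmid's inequality, the mean of $N$ i.i.d.\ Euclidean vectors of norm at most 1 is within $(1+\sqrt{2\log(1/p')})/\sqrt N$ of its expectation with probability at least $1-p'$. The algorithm draws at most $2K^2T$ batches of $N$ samples, and each batch is i.i.d.\ given the past. For a batch from round $i$, we apply the inequality to
\[
\Sigma_i^{-1/2}xx^\top\Sigma_i^{-1/2},\qquad\|x\|_{\Sigma_i^{-1}}^2,\qquad\text{and, if it is labeled,}\quad\Sigma_i^{-1/2}x\,\frac{y-\bE[y|s]}{3B}.
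\]
For the final batches, we apply it to $(r+\tau h^{\pi_t})/\ell$. With probability at least $1-p$, all these means are within $\iota$ of their expectations. We work on this event from now on.

\begin{lemma}\label{lem:critic}
In every call $\mathrm{NPG}(k,\rho,\tau)$ and for every $t$, we have $\|\hat w_t-w_t\|_{\Sigma_k}\le\sqrt\zeta$.
\end{lemma}
\begin{proof}
Let $\tilde\Sigma=\alpha^2I+\frac1N\sum xx^\top$ be the regression matrix at step $t$. On the good event, $\tilde\Sigma\succeq\Sigma_k-2\iota\sum_{i<k}\Sigma_i\succeq\Sigma_k/2$. By \eqref{eq:label} and \eqref{eq:delta}, $\bE[y|s]=x^\top w_t+e$ with $|e|\le2\delta$. Hence
\[
\tilde\Sigma(\hat w_t-w_t)=-\alpha^2w_t+\frac1N\sum xe+\frac1N\sum x\,(y-\bE[y|s]).
\]
We bound the three terms in the norm $\|\cdot\|_{\tilde\Sigma^{-1}}$. The first is at most $\alpha\|w_t\|_2\le\sqrt\zeta/4$. The second is at most $(\frac1N\sum e^2)^{1/2}\le2\delta\sqrt K=\sqrt\zeta/4$. Since $\tilde\Sigma\succeq\Sigma_i/2$ for $i<k$, the third is at most $3\sqrt2BK\iota=\sqrt{2\zeta}/8$. Therefore
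\[
\|\hat w_t-w_t\|_{\Sigma_k}\le\sqrt2\,\Big(\frac12+\frac{\sqrt2}8\Big)\sqrt\zeta\le\sqrt\zeta.\qedhere
\]
\end{proof}

\subsection{The Actor}
Fix $k$ and an arbitrary stationary policy $\pi$. Let $\sigma$ be the first time $n$ with $\omega_k(s_n)>1$, with the convention $\gamma^\infty=0$. Define
\[
U=\bE^\pi\sum_{n\le\sigma}\gamma^nu_k(s_n).
\]

\begin{lemma}\label{lem:actor}
In a call $\mathrm{NPG}(k,\rho,\tau)$, the average $\bar V=\frac1T\sum_{t<T}V_t$ satisfies
\[
\bE^\pi\Big[\sum_{n<\sigma}\gamma^n(\rho+\tau h^\pi)(s_n,a_n)+\gamma^\sigma\bar V(s_\sigma)\Big]\le\bar V(\mu)+2H\zeta+\frac U2 .
\]
\end{lemma}
\begin{proof}
Let
\[
\Gamma_t=\pi(\rho+\tau h^\pi+\gamma PV_t)-V_t=(\pi-\pi_t)Q_t+\tau(h^\pi-h^{\pi_t}).
\]
By telescoping, the left side of the claim equals $\bar V(\mu)+\bE^\pi\sum_{n<\sigma}\gamma^n\frac1T\sum_t\Gamma_t(s_n)$. It is thus enough to show that $\frac1T\sum_t\Gamma_t(s)\le2\zeta+u_k(s)/2$ whenever $\omega_k(s)\le1$.

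Fix such a state, and let $g_t=\phi^\top(\hat w_t-\tau\theta_t)$. By concavity, $h^\pi-h^{\pi_t}\le-(\pi-\pi_t)\log\pi_t$. The operator $\pi-\pi_t$ annihilates state functions. With \eqref{eq:delta} and Lemma \ref{lem:critic}, we get
\[
\Gamma_t(s)\le(\pi-\pi_t)g_t(s)+2\delta+\sqrt\zeta\,\omega_k(s)\le(\pi-\pi_t)g_t(s)+\zeta+u_k(s)/2 .
\]
At this state, $\phi^\top\hat w_t$ varies over the actions by at most $2B+\sqrt\zeta\le3B$. The vector $\tau\theta_t$ is a convex combination of $0,\hat w_0,\dots,\hat w_{t-1}$. Hence $g_t(s,\cdot)$ varies by at most $6B$. Since $\pi_{t+1}\propto\pi_te^{\eta g_t}$ and $\pi_0$ is uniform, the regret bound for exponential weights gives
\[
\frac1T\sum_{t<T}(\pi-\pi_t)g_t(s)\le\frac{\log|\cA|}{\eta T}+\frac{\eta(6B)^2}8\le\zeta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\textbf{Step 1: Some round finds little uncertainty.} We have $\hat u_k\le1$ and $\det\Sigma_{k+1}\ge(1+\hat u_k)\det\Sigma_k$. Also $\Sigma_{K+1}\preceq(\alpha^2+4K)I$. Therefore
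\[
\sum_{k\le K}\hat u_k\le2d\log(1+4K/\alpha^2)\le\zeta K .
\]
For $k=k^\star$, it follows that $\hat u_k\le\zeta$ and $\bE_{\cD_k}u_k\le2\zeta$. Fix this $k$, and let $\pi$ be an optimal policy at temperature $\tau$.

\textbf{Step 2: So does the optimal policy.} Apply Lemma \ref{lem:actor} to the call $\mathrm{NPG}(k,b_k,0)$. Since $\bar V\ge b_k\ge u_k-\zeta$, the left side is at least $U-H\zeta$. By Lemma \ref{lem:bonus}, $\bar V(\mu)=H\,\bE_{\cD_k}b_k\le2\kappa H\zeta$. Hence
\[
U\le(4\kappa+6)H\zeta\le5\kappa H\zeta .
\]

\textbf{Step 3: The last call.} Apply Lemma \ref{lem:actor} to $\mathrm{NPG}(k,r,\tau)$. We have $\bar V\ge0$ and $\cV_\tau^\pi\le H\ell$. Also $\bE^\pi\gamma^\sigma\le U$, because $u_k(s_\sigma)=1$. The left side is therefore at least $\cV_\tau^*(\mu)-H\ell U$, and
\[
\cV_\tau^*(\mu)-\frac1T\sum_{t<T}\cV_\tau^{\pi_t}(\mu)\le\Big(H\ell+\frac12\Big)U+2H\zeta\le8\kappa\ell H^2\zeta\le\frac\epsilon2 .
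\]
Each $\cV_\tau^{\pi_t}(\mu)$ is estimated within $H\ell\iota\le\epsilon/4$, so $\hat\pi$ is $\epsilon$-optimal.

\textbf{Step 4: Cost.} The number of episodes is at most $2K^2TN=\tilde O(K^4B^4/\zeta^3)=\tilde O(d^4H^{18}/\epsilon^7)$. Each episode lasts at most two geometric times. The only computations are softmax evaluations, maximizations over pairs of actions, and linear algebra in dimension $d$. \qed

\section{Proof for Nonlinear Policy Classes}\label{app:nonlinear}
Let $\rho_\theta=r-\lambda\log\pi_\theta$, and let $\pi_0$ be the policy with $\theta=0$. Since $A_\lambda^{\pi_\theta}=\rho_\theta+\gamma P\cV_\lambda^{\pi_\theta}-\cV_\lambda^{\pi_\theta}$, every policy $\pi$ satisfies
\begin{equation}\label{eq:pdl}
J^\pi[A_\lambda^{\pi_\theta}]=J^\pi[\rho_\theta]-\cV_\lambda^{\pi_\theta}(\mu),\qquad J^\pi[r-\lambda\log\pi^*_\lambda]=\cV_\lambda^*(\mu).
\end{equation}
Define
\[
\cE(\pi,\theta)=J^\pi[\rho_\theta]-J^{\pi_0}[\rho_\theta],\qquad\Theta=\{\theta:\|\theta\|_2\le13G^2H\ell/\lambda\},\qquad M=29G^3H\ell .
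\]
By Assumption \ref{ass:reg}, $\|\rho_\theta\|\le M$ on $\Theta$. The gradient and the Hessian of $\log\pi_\theta(a|s)$ have norms at most $2G$ and $3G^2$.

\begin{lemma}[Approximate low rank]\label{lem:rank}
Let $\be\in(0,1]$ and $\ea(\lambda)\le\be$. There is a $\theta^\circ\in\Theta$ with $|J^\pi[\rho_{\theta^\circ}]-\cV_\lambda^*(\mu)|\le10H^2\be$ for all $\pi$. There are also vectors $X(\pi),W(\theta)\in\bR^d$, with $\|X(\pi)\|_2\le4\lambda HG$ and $\|W(\theta)\|_2\le20GHM/\lambda$, such that
\[
|\cE(\pi,\theta)-X(\pi)^\top W(\theta)|\le1224\,G^4H^3M\sqrt{\be}/\lambda\qquad\text{for all }\pi\text{ and all }\theta\in\Theta .
\]
\end{lemma}
\begin{proof}
A partition of unity gives a smooth vector field $w(\theta)$ with $\|w(\theta)^\top\nabla\log\pi_\theta-A_\lambda^{\pi_\theta}\|\le2\be$. Let $\dot\theta_t=w(\theta_t)$ with $\theta_0=\theta$, and let $\dot c_t=\cV_\lambda^{\pi_{\theta_t}}-\lambda c_t$ with $c_0=0$. The logits $g_t=\log\pi_{\theta_t}+c_t$ satisfy the hypothesis of Lemma \ref{lem:flow}, and $\lambda\Psi(g_0)-r=-\rho_\theta$. Thus
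\begin{equation}\label{eq:nl1}
\|g_t-f^*\|\le\frac H\lambda\big(e^{-\lambda t}\|\rho_\theta\|+4\be\big).
\end{equation}
By identifiability, $\theta_t$ stays bounded, so the flow exists for all $t\ge0$. By \eqref{eq:pdl}, the derivative of $\cE(\pi,\theta_t)$ is within $4\lambda H\be$ of $-\lambda\cE(\pi,\theta_t)$. Hence
\begin{equation}\label{eq:nl2}
|\cE(\pi,\theta_t)-e^{-\lambda t}\cE(\pi,\theta)|\le4H\be .
\end{equation}

By \eqref{eq:nl1} for large $t$, some $\pi_{\theta^\circ}$ has logits within $5H\be/\lambda$ of $f^*$. Identifiability and $0\le f^*\le H\ell/\lambda$ give $\theta^\circ\in\Theta$. Also $\|\log\pi_{\theta^\circ}-\log\pi_\lambda^*\|\le10H\be/\lambda$. The first claim now follows from \eqref{eq:pdl}, and it implies $|\cE(\pi,\theta^\circ)|\le20H^2\be$.

For $\theta\in\Theta$, choose $t$ with $e^{-\lambda t}=\sqrt{\be}/M$. Then \eqref{eq:nl1} and identifiability give $\|\theta_t-\theta^\circ\|_2\le20GH\sqrt{\be}/\lambda$. Put
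\[
X(\pi)=\nabla_\theta\cE(\pi,\theta^\circ),\qquad W(\theta)=e^{\lambda t}(\theta_t-\theta^\circ).
\]
These vectors satisfy the stated norm bounds. The Hessian of $\cE(\pi,\cdot)$ has norm at most $6\lambda HG^2$, so
\[
|\cE(\pi,\theta_t)-X(\pi)^\top(\theta_t-\theta^\circ)|\le20H^2\be+1200\,G^4H^3\be/\lambda .
\]
Combining this with \eqref{eq:nl2} and multiplying by $e^{\lambda t}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
In this proof, let $K$ be the least positive integer such that, with $\iota=\epsilon/(14\sqrt K)$,
\begin{equation}\label{eq:K}
2^K>\big(1+K(80G^2H^2M/\iota)^2\big)^d .
\end{equation}
Then $K=\tilde O(d)$. Define $\be$ by $1224\,G^4H^3M\sqrt{\be}/\lambda=\iota$. In particular, $10H^2\be\le\iota$.

The algorithm starts with $\theta^{(0)}=0$. For $k=0,\dots,K$, it runs $\pi^{(k)}=\pi_{\theta^{(k)}}$, and forms $\hat J_k(\theta)$ by averaging $H\rho_\theta$ at a geometric time over independent episodes. It then lets $\theta^{(k+1)}$ maximize $\hat J_0$ over
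\[
\{\theta\in\Theta:\ |\hat J_i(\theta)-\hat J_0(\theta)|\le4\iota\ \text{ for all }i\le k\}.
\]
It returns the $\theta^{(k)}$, $k\le K$, with the largest $\hat J_k(\theta^{(k)})$.

The map $\theta\mapsto\rho_\theta$ is $2\lambda G$-Lipschitz. By Hoeffding's inequality and a net of $\Theta$, $\tilde O(dH^2M^2/\iota^2)$ episodes per round ensure that, with probability at least $1-p$,
\[
|\hat J_k(\theta)-J^{\pi^{(k)}}[\rho_\theta]|\le\iota\qquad\text{for all }k\le K\text{ and }\theta\in\Theta .
\]
The total number of episodes is $\tilde O(d^3G^6H^4/\epsilon^2)$.

On this event, $\theta^\circ$ is always feasible. Hence $J^{\pi_0}[\rho_{\theta^{(k)}}]\ge\cV_\lambda^*(\mu)-3\iota$ for $k\ge1$. Write $X_k=X(\pi^{(k)})$ and $W_k=W(\theta^{(k)})$. Since $\cV_\lambda^{\pi_\theta}(\mu)=J^{\pi_\theta}[\rho_\theta]$, Lemma \ref{lem:rank} gives
\[
\cV_\lambda^*(\mu)-\cV_\lambda^{\pi^{(k)}}(\mu)\le4\iota+|X_k^\top W_k|,\qquad|X_i^\top W_k|\le7\iota\quad(i<k).
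\]
Let $S_k=(\iota\lambda/(20GHM))^2I+\sum_{1\le i<k}X_iX_i^\top$. Then $\|W_k\|_{S_k}^2\le50K\iota^2$. If $\|X_k\|_{S_k^{-1}}>1$ for all $1\le k\le K$, then $\det S_{K+1}\ge2^K\det S_1$, which contradicts \eqref{eq:K}. So some $k$ has $|X_k^\top W_k|\le8\sqrt K\iota$, and this $\pi^{(k)}$ is $12\sqrt K\iota$-optimal. The final selection loses at most $2\iota$, and the total is at most $\epsilon$.
\end{proof}

\end{document}
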